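# The cost of differential privacy in strongly monotone stochastic aggregative games with many players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who seek a Nash equilibrium over a network reveal their data through their messages. This paper studies how the cost of protecting all messages depends on the number $N$ of players, in strongly monotone, Lipschitz aggregative games with bounded i.i.d. sampled gradients. A first algorithm is $\epsilon$-differentially private over an infinite horizon. After $T$ samples per player, its mean square error, summed over all players, is $O(N/T+1/(\epsilon T)^2)$. The constant is polynomial in the strategy dimension $n$ and the condition number $\kappa$, and the local computation is exponential in $n$. A second algorithm treats scalar games whose mean gradients are also strongly increasing and Lipschitz in the player's own strategy at each fixed aggregate. Up to logarithms, its error is at most $N/T+\min\{\kappa^2,\sqrt N\}/(\epsilon T)^2$. For $N\ge3$ and $1/T\le\epsilon\le1$, lower bounds for interactive protocols show that the first bound is optimal for fixed $n$ and $\kappa\ge2$, and that the second is optimal up to logarithms when $\kappa\ge2$ and either $\kappa\le N^{1/8}$ or $\kappa\ge\sqrt N$.

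**Keywords:** Differential privacy; Stochastic aggregative games; Distributed algorithms; Minimax error

## 1. Introduction

In an aggregative game, each player is affected by the others only through the sum of all strategies. Cournot markets, vehicle charging and traffic routing have this form. Their equilibria can be computed over a network by estimating the sum through consensus (Koshal et al., 2016). For stochastic, strongly monotone games, the mean square error $O(1/T)$ after $T$ samples is attained with growing batches (Lei & Shanbhag, 2020) or with operator extrapolation (Wang, Yi, & Chen, 2022).

The messages of these algorithms depend on sensitive samples. Wang, Zhang, and He (2022), cited below as WZH, protect the samples by adding Gaussian noise to the gradients. Their Theorems 4.1, 4.3 and 4.4 give $(\epsilon,\delta)$-differential privacy at each iteration, the rate $O(1/k)$, and an exponential rate with geometric batches. In terms of samples, their bounds contain a privacy term of order $N^2n^2\ln(1/\delta)/(\epsilon^2T)$ at best. No lower bound is given.

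Later work obtained finite cumulative budgets for distributed stochastic optimization (Wang & Zhang, 2023) and aggregative optimization (Chen & Wang, 2025). In aggregative games, Ye et al. (2022) protect cost functions at the price of an error floor. Wang and Nedić (2024) obtain exact convergence under a more restrictive adjacency relation, and Meng and Ma (2026) obtain $(0,\delta)$-privacy at each iteration. Optimal or nearly optimal rates are known for private saddle points and variational inequalities with monotone samples (Boob & Guzmán, 2021; Zhang et al., 2022; Bassily et al., 2024). Those methods, like gradient perturbation, privatize the entire solution. Theorem 5.1(c) below shows that any such method pays at least of order $N\min\{1,(\epsilon T)^{-2}\}$.

A player's strategy, however, need not be hidden from that player. This observation underlies joint differential privacy (Kearns et al., 2014). The closest earlier work is that of Cummings et al. (2015) and Hsu et al. (2016), where a trusted mediator publishes noisy aggregate information and the players respond locally. We use the same idea without a mediator and with every link tapped. For polymatrix games and an adversary of this strength, Liu et al. (2025) prove that the error and the budget protecting the utilities cannot both vanish as $N$ grows.

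The contributions of this paper are as follows.

(i) Under the assumptions of the rate theorems of WZH, with i.i.d. samples, Algorithm 1 makes the whole infinite message sequence $\epsilon$-differentially private. For fixed $n$ and $\kappa$, its total error is $O(N/T+(\epsilon T)^{-2})$. The privacy term does not depend on $N$. The sampled gradients need not be monotone or even continuous.

(ii) For scalar games satisfying one further assumption, Algorithm 2 has total error at most $N/T+\min\{\kappa^2,\sqrt N\}(\epsilon T)^{-2}$, up to logarithms. Thus poor conditioning costs at most a factor $\sqrt N$, apart from logarithms.

(iii) For $N\ge3$, $\kappa\ge2$, $\epsilon\le1$ and $\delta\le\epsilon/(4\sqrt N)$, we prove lower bounds for all interactive protocols. They match (i), capped at the trivial order $N$. When $\epsilon T\ge1$, they match (ii) up to logarithms if $\kappa\le N^{1/8}$ or $\kappa\ge\sqrt N$.

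In particular, for fixed $n$ and $\kappa\ge2$, the smallest budget compatible with the nonprivate order $N/T$ is of order $(NT)^{-1/2}$. Methods that privatize the strategies need order $T^{-1/2}$. To our knowledge these results are new. They concern samples and privacy, and our algorithms evaluate each sample at many more points than a gradient method does.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the supremum norm, and $\|Z\|_{\mathrm{ms}}=(\mathbb E\|Z\|^2)^{1/2}$. $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, $t_+=\max\{t,0\}$, and $\mathrm{Lap}(b)$ is the Laplace law of scale $b$. The letter $c$ denotes positive absolute constants, and $\asymp$ denotes equality up to such constants. We write
$$s=\frac1{\epsilon T},\qquad \Phi(K)=\min\{N,\ Ks^2,\ \sqrt N s^2,\ \sqrt N s\}.$$

## 2. Preliminaries and problem formulation

### 2.1. The game

Player $i\in\{1,\dots,N\}$ minimizes $\mathbb E f_i(x_i,\bar x,\xi_i)$ over a nonempty compact convex set $\mathcal X_i\subset\mathbb R^n$, where $\bar x=\sum_jx_j$. Let $g_i(x_i,z,\xi_i)$ be its sampled gradient at aggregate $z$, and put
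$$F_i(x_i,z)=\mathbb E g_i(x_i,z,\xi_i),\qquad \phi(x)=(F_i(x_i,\bar x))_{i=1}^N,\qquad \mathcal X=\prod_i\mathcal X_i .$$

**Assumption 2.1.** The communication graphs are undirected, and the union of any $\bar z$ consecutive graphs is connected. Their weight matrices are doubly stochastic. The weights on edges and self-loops are bounded below by a positive constant, and all other weights vanish.

**Assumption 2.2.** $F_i(x_i,\cdot)$ is $L_i$-Lipschitz on $\mathbb R^n$ for every $x_i\in\mathcal X_i$, and $\phi$ is $L_\phi$-Lipschitz on $\mathcal X$.

**Assumption 2.3.** For some $m>0$, $\langle\phi(x)-\phi(y),x-y\rangle\ge m\|x-y\|^2$ on $\mathcal X$.

**Assumption 2.4.** All samples are independent, and those of player $i$ have the law of $\xi_i$. Moreover, $\|g_i(x_i,z,\xi)\|\le C$ for all $x_i\in\mathcal X_i$, $z$ and $\xi$.

These are Assumptions 2.1–2.5 and 3.1 of WZH, with independent sampling in place of their Assumption 3.2. The Nash equilibrium $X^*$ is the unique point of $\mathcal X$ with $\langle\phi(X^*),x-X^*\rangle\ge0$ for all $x\in\mathcal X$. Fix
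$$L\ge\max\Big\{m,\ L_\phi,\ \Big(N\sum_iL_i^2\Big)^{1/2}\Big\},\qquad \kappa=L/m .$$
The strategy sets and all these constants are public. If the gradients are uniformly Lipschitz functions of $(x_i,z/N)$ and $m$ is fixed, then $\kappa$ can be taken independent of $N$. In a Cournot game with a fixed price slope, $\kappa$ is of order $N$.

Replacing $x$ by $mx/C$ and $g_i$ by $g_i/C$, **we assume from now on that $m=C=1$**. In the original units, every mean square error below is multiplied by $C^2/m^2$. Varying only $x_i$ in Assumption 2.3 gives the first of the bounds
$$\operatorname{diam}\mathcal X_i\le2,\qquad \sum_iL_i^2\le\kappa^2/N.\tag{1}$$

### 2.2. Attack model

The adversaries are those of WZH. An eavesdropper sees the *transcript*, which consists of every message on every link. Semi-honest players follow the algorithm, but may pool their own data and random choices with the transcript. Given the transcript and their own data, their random choices carry no further information about another player's data. It therefore suffices to protect the transcript. The strategies remain local and are not observed.

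### 2.3. Differential privacy

**Definition 2.1.** Two datasets are *adjacent* if they differ in one sample of one player. An algorithm is *$(\epsilon,\delta)$-differentially private* if its transcript $\mathcal R$ satisfies
$$\mathbb P\{\mathcal R(D)\in A\}\le e^\epsilon\,\mathbb P\{\mathcal R(D')\in A\}+\delta\tag{2}$$
for all adjacent $D,D'$ and all events $A$. When $\delta=0$, it is *$\epsilon$-differentially private*.

**Problem.** Find the smallest worst-case value of $\mathbb E\|X-X^*\|^2$, where $X$ collects the strategies produced by a differentially private algorithm from $T$ samples per player.

## 3. A differentially private distributed algorithm: general strategy sets

Noise added to a gradient passes through a projection and can bias the strategy. Such biases can add up over the $N$ players. We therefore add noise only to the messages. The difficulty is that one sample can then alter all later states, because the sampled update need not be a contraction.

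To control this effect, each player stores a function $V$ that approximates the distance to its iterate. This is a discounted version of the work function of online algorithms (Borodin et al., 1992). A strategy is recovered through a version of the functional Steiner point of Sellke (2020); see also Argue et al. (2020). Enforcing low sensitivity on all data while retaining accuracy on typical data follows the Lipschitz extension approach to privacy (Blocki et al., 2013).

For a continuous $V:\mathcal X_i\to\mathbb R$, let
$$\sigma_V(u)=\max_{y\in\mathcal X_i}\{\langle u,y\rangle-V(y)\},$$
and let $\operatorname{St}(V)$ be the average of $\nabla\sigma_V$ over the ball $\|u\|\le1/2$.

Let $\epsilon_0\ge\epsilon_1\ge\cdots>0$ be given budgets, and set
$$\alpha=\kappa^{-2},\quad \gamma=\alpha/8,\quad q=1+\gamma,\quad \lambda=1-3\gamma,$$
$$S_k=\lceil q^k\rceil,\quad h_k=\alpha\sqrt n\,q^{-k/2},\quad b_k=\frac{18\sqrt n}{\epsilon_kq^k}.$$
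Since $\lambda q\le1-2\gamma$ and $q\le9/8$,
$$\alpha\sum_{l\ge1}\lambda^{l-1}q^l\le\frac92.\tag{3}$$
Let $G_{i,k}$ be a fixed maximal $h_k$-separated subset of $\mathcal X_i$. It is an $h_k$-net.

Under Assumption 2.1, there are $\theta>0$ and $\rho\in(0,1)$ such that every entry of a product of $\tau$ consecutive weight matrices is within $\theta\rho^{\tau-1}$ of $1/N$ (Koshal et al., 2016; WZH, Lemma 3.2). Let $M\ge1$ bound the norms of all individual strategies. Let $\tau_k$ be the least positive integer with
$$N\theta\rho^{\tau_k-1}\le\min\{1,h_k/M\}.\tag{4}$$
As in WZH, $\tau_k$ grows linearly in $k$.

**Algorithm 1**

*Initialization.* Fix $x_{i,0}\in\mathcal X_i$, and let $V_{i,0}(y)=\|y-x_{i,0}\|$. Repeat the following for $k=0,1,\dots$.

*Message passing.* Player $i$ forms $p_{i,k}=x_{i,k}+\zeta_{i,k}$. The noises are independent, with density proportional to $\exp(-\|\zeta\|/b_k)$.

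*Consensus.* Starting from the $p_{i,k}$, the players run $\tau_k$ averaging rounds and obtain $v_{i,k}$. Put $w_{i,k}=Nv_{i,k}-p_{i,k}$.

*Strategy update.* Let $\hat g_{i,k}$ be the average of $g_i$ over $S_k$ fresh samples. Compute
$$\hat\Gamma_{i,k}(y)=\Pi_{\mathcal X_i}\big(y-\alpha\hat g_{i,k}(y,y+w_{i,k})\big),\qquad y\in G_{i,k},$$
$$V_{i,k+1}(y')=\min_{y\in G_{i,k}}\big\{\lambda V_{i,k}(y)+\|y'-\hat\Gamma_{i,k}(y)\|\big\},\qquad x_{i,k+1}=\operatorname{St}(V_{i,k+1}).\tag{5}$$

**Remark 3.1.** If $\hat\Gamma$ were a $\lambda$-contraction and the minimum were taken over $\mathcal X_i$, then (5) would map $\|\cdot-x\|$ to $\|\cdot-\hat\Gamma(x)\|$. This is the ordinary gradient step. The advantage of (5) is that it is a $\lambda$-contraction in $V$ for every $\hat\Gamma$.

### 3.1. Privacy analysis of Algorithm 1

**Lemma 3.1.** *The point $\operatorname{St}(V)$ lies in $\mathcal X_i$. Moreover:*

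*(a) $\|\operatorname{St}(V)-\operatorname{St}(V')\|\le2\sqrt n\,\|V-V'\|_\infty$.*

*(b) If $y\in\mathcal X_i$ and $\big|V(x)-\|x-y\|\big|\le\eta$ for all $x\in\mathcal X_i$, then $\|\operatorname{St}(V)-y\|\le4\eta$.*

**Proof.** The function $\sigma_V$ is convex and Lipschitz. For almost every $u$, its gradient is the maximizer $x(u)\in\mathcal X_i$. Hence the average lies in $\mathcal X_i$.

The divergence theorem gives $\operatorname{St}(V)=2n\,\mathbb E[\sigma_V(e/2)e]$, with $e$ uniform on the unit sphere. We have $|\sigma_V-\sigma_{V'}|\le\|V-V'\|_\infty$, and $\mathbb E|\langle a,e\rangle|\le n^{-1/2}$ for every unit vector $a$. This proves (a).

For (b), optimality of $x(u)$ gives
$$\|x(u)-y\|-2\eta\le V(x(u))-V(y)\le\langle u,x(u)-y\rangle\le\tfrac12\|x(u)-y\| .$$
Thus $\|x(u)-y\|\le4\eta$, and we average over $u$. □

**Theorem 3.1.** *Suppose that $\|g_i\|\le1$. If two adjacent datasets differ in batch $j$, then the infinite transcript of Algorithm 1 satisfies (2) with $\epsilon=\epsilon_j$ and $\delta=0$. In particular, Algorithm 1 is $\epsilon_0$-differentially private.*

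**Proof.** All messages are functions of the vectors $p_{l,k}$. Fix the values of these vectors, which also fixes every $w_{l,k}$. If the changed sample belongs to player $i$, then only that player's states can differ, and only at times $k>j$.

The map $\hat\Gamma_{i,j}$ changes by at most $2\alpha/S_j$ at each point, and the maps $\hat\Gamma_{i,k}$ with $k\ne j$ do not change. By (5) and Lemma 3.1(a),
$$\|V_{i,k}-V'_{i,k}\|_\infty\le2\alpha q^{-j}\lambda^{k-j-1},\qquad \|x_{i,k}-x'_{i,k}\|\le4\sqrt n\,\alpha q^{-j}\lambda^{k-j-1}.$$
On any finite horizon, the joint density of the $p_{l,k}$ is the product of the noise densities at $p_{l,k}-x_{l,k}$. By (3), the logarithm of the ratio of the two joint densities is at most
$$\sum_{k>j}\frac{\|x_{i,k}-x'_{i,k}\|}{b_k}\le\frac{4\epsilon_j}{18}\,\alpha\sum_{l\ge1}\lambda^{l-1}q^l\le\epsilon_j .$$
The monotone class theorem extends (2) to the infinite horizon. □

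### 3.2. Convergence analysis of Algorithm 1

If $A$ is $1$-strongly monotone and $\kappa$-Lipschitz, then $I-\alpha A$ has Lipschitz constant at most
$$(1-2\alpha+\alpha^2\kappa^2)^{1/2}\le1-4\gamma=\lambda-\gamma.\tag{6}$$
This applies to $\phi$. Since $x_{j,k}\in\mathcal X_j$, it also shows that
$$\Gamma_{i,k}(y)=\Pi_{\mathcal X_i}\Big(y-\alpha F_i\big(y,\,y+\textstyle\sum_{j\ne i}x_{j,k}\big)\Big)$$
is a $(\lambda-\gamma)$-contraction on $\mathcal X_i$. Define auxiliary iterates by $y_{i,0}=x_{i,0}$ and $y_{i,k+1}=\Gamma_{i,k}(y_{i,k})$. Let $X_k$ and $Y_k$ be the stacked vectors, and put
$$\ell=\ln(1+16\kappa^2),\qquad B_k=7\sqrt{Nn\ell}\,q^{-k/2}+\frac{54\kappa n^{3/2}}{\epsilon_kq^k}.$$
Since $B_j\le q^{k-j}B_k$ for $j\le k$, (3) gives
$$\alpha\sum_{j<k}\lambda^{k-1-j}B_j\le\tfrac92B_k.\tag{7}$$

**Lemma 3.2.** *Let $e(y)=\|\hat g_{i,k}(y,y+w_{i,k})-F_i(y,y+w_{i,k})\|$ and*
$$W_{i,k}=\max_{y\in G_{i,k}}\big(\alpha e(y)-\gamma\|y-y_{i,k}\|\big)_+ .$$
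*Under Assumption 2.4, $\|W_{i,k}\|_{\mathrm{ms}}\le4\sqrt\ell\,h_k$.*

**Proof.** Condition on $w_{i,k}$ and $y_{i,k}$, which are independent of batch $k$. Let $\nu=q^{-k/2}\ge S_k^{-1/2}$. Then $\mathbb E e(y)\le\nu$, and one sample changes $e(y)$ by at most $2/S_k$. The bounded differences inequality gives $\mathbb E\exp(te(y)/\nu)\le\exp(t+t^2/2)$ for $t\ge0$.

By comparing volumes, at most $(1+2r)^n$ points of $G_{i,k}$ lie within distance $rh_k$ of $y_{i,k}$. For a standard exponential variable $R$, it follows that
$$\sum_{y\in G_{i,k}}\exp\Big(-\frac{\gamma n\|y-y_{i,k}\|}{h_k}\Big)\le\mathbb E\Big(1+\frac{2R}{\gamma n}\Big)^n\le\Big(1+\frac2\gamma\Big)^n=\exp(n\ell).$$
Here we used $\mathbb ER^j=j!\le n^j$ for $j\le n$.

Take $t=\sqrt{n\ell}$ and $Z=W_{i,k}/(\alpha\nu)$. Since $t/(\alpha\nu)\ge n/h_k$ and $t^2>2$,
$$\mathbb E\exp(tZ)\le1+\exp(t+3t^2/2)\le\exp(3t^2).$$
Hence $\mathbb P\{Z>3t+r\}\le\exp(-r)$ for $r\ge0$, and $\|Z\|_{\mathrm{ms}}\le3t+\sqrt2\le4t$. □

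**Lemma 3.3.** *Under Assumptions 2.1–2.4, $\|X_k-Y_k\|_{\mathrm{ms}}\le18B_k$.*

**Proof.** Let $\Psi$ be the product of the weight matrices used at iteration $k$. The error in the estimate of the other players' sum is
$$u_{i,k}:=w_{i,k}-\sum_{j\ne i}x_{j,k}=\sum_j(N\Psi_{ij}-1)x_{j,k}+\sum_j(N\Psi_{ij}-\mathbf 1_{j=i})\zeta_{j,k}.$$
The noises are independent and centered, with second moment $n(n+1)b_k^2$. By (4), their coefficients are at most $2$ in absolute value, and
$$\|u_{i,k}\|_{\mathrm{ms}}\le Nh_k+3\sqrt N\,nb_k.\tag{8}$$

Put $R_{i,k}=W_{i,k}+\alpha L_i\|u_{i,k}\|$. For $y\in G_{i,k}$,
$$\begin{aligned}\|\hat\Gamma_{i,k}(y)-y_{i,k+1}\|&\le\alpha e(y)+\alpha L_i\|u_{i,k}\|+(\lambda-\gamma)\|y-y_{i,k}\|\\&\le\lambda\|y-y_{i,k}\|+R_{i,k}.\end{aligned}\tag{9}$$
Let $\eta_{i,k}=\sup_{y\in\mathcal X_i}\big|V_{i,k}(y)-\|y-y_{i,k}\|\big|$, so that $\eta_{i,0}=0$. By (9), every term of the minimum in (5) is at least
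$$\|y'-y_{i,k+1}\|-\lambda\eta_{i,k}-R_{i,k}.$$
For a grid point within $h_k$ of $y_{i,k}$, the corresponding term is at most
$$\|y'-y_{i,k+1}\|+\lambda\eta_{i,k}+2h_k+R_{i,k}.$$
Therefore $\eta_{i,k+1}\le\lambda\eta_{i,k}+2h_k+R_{i,k}$.

Let $E_k=(\sum_i\mathbb E\eta_{i,k}^2)^{1/2}$. Minkowski's inequality, Lemma 3.2, (1), (8) and $\alpha\kappa\le1$ give
$$E_{k+1}\le\lambda E_k+\sqrt N(2+4\sqrt\ell)h_k+\alpha\kappa\big(\sqrt Nh_k+3nb_k\big)\le\lambda E_k+\alpha B_k.$$
In this step, the factor $\sqrt N$ in the noise term of (8) cancels against (1). By (7), $E_k\le\frac92B_k$. Lemma 3.1(b) finishes the proof. □

**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold. Then Algorithm 1 satisfies*
$$\mathbb E\|X_k-X^*\|^2\le c\Big(\frac{\kappa^2n\ell N}{q^k}+\frac{\kappa^4n^3}{\epsilon_k^2q^{2k}}\Big).\tag{10}$$
*The iterate $X_k$ uses $T_k=\sum_{j<k}S_j$ samples per player. For $k\ge1$ and $T_k\le T<T_{k+1}$,*
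$$\mathbb E\|X_k-X^*\|^2\le c\Big(\kappa^4n\ell\,\frac NT+\frac{\kappa^8n^3}{(\epsilon_kT)^2}\Big).\tag{11}$$
*If $\sum_k(\epsilon_kq^k)^{-2}<\infty$, then $X_k\to X^*$ almost surely.*

**Proof.** The $i$th blocks of $Y_{k+1}$ and $\Pi_{\mathcal X}(Y_k-\alpha\phi(Y_k))$ differ by at most $\alpha L_i\sqrt N\|X_k-Y_k\|$. Since $X^*=\Pi_{\mathcal X}(X^*-\alpha\phi(X^*))$, (1) and (6) give
$$\|Y_{k+1}-X^*\|\le\lambda\|Y_k-X^*\|+\alpha\kappa\|X_k-Y_k\|.$$
By Lemma 3.3 and (7),
$$\|Y_k-X^*\|_{\mathrm{ms}}\le2\sqrt N\lambda^k+81\kappa B_k\le82\kappa B_k .$$
Thus $\|X_k-X^*\|_{\mathrm{ms}}\le100\kappa B_k$, which proves (10). The bound $T_{k+1}\le2q^{k+1}/\gamma\le18\kappa^2q^k$ gives (11). Under the summability condition, $\mathbb E\sum_k\|X_k-X^*\|^2<\infty$, so the terms of the sum tend to zero almost surely. □

**Remark 3.2.** Fix $n$ and $\kappa$. The vanishing budgets $\epsilon_k=(Nq^k)^{-1/2}$ retain almost sure convergence, an exponential rate in $k$, and the error $O(N/T)$. Alternatively, take $\epsilon_k=\bar\epsilon/T$ and stop within $T$ samples. Applying (2) repeatedly then protects a player's *entire dataset* with budget $\bar\epsilon$. The average error per player is $O(1/T+1/(N\bar\epsilon^2))$.

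**Remark 3.3.** Batch $k$ is evaluated at up to $(1+4/h_k)^n$ points, and $\operatorname{St}$ is an $n$-dimensional integral, which we assume is computed exactly. For $n=1$, it is simply $\sigma_V(1/2)-\sigma_V(-1/2)$. The algorithm is intended for many players with low-dimensional strategies.

## 4. A differentially private distributed algorithm: scalar strategies

The bound (11) deteriorates when $\kappa$ grows with $N$. This section limits that loss for scalar games. Write $\mathcal Z=\sum_i\mathcal X_i$.

**Assumption 4.1.** $n=1$, and for all $z\in\mathcal Z$ and $x>x'$ in $\mathcal X_i$,
$$m(x-x')\le F_i(x,z)-F_i(x',z)\le L(x-x').$$

WZH do not impose this assumption. It holds, with suitable $m$ and $L$, in Cournot games with a decreasing linear price and convex costs with Lipschitz derivatives. Their simulation example also satisfies it.

Let $\mathsf N_i(x)$ be the normal cone of $\mathcal X_i$ at $x$, and define the residual
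$$r_i(x,z)=\operatorname{dist}\big(-F_i(x,z),\mathsf N_i(x)\big)\le1 .$$
Define $\hat r_i$ in the same way from the average of $g_i$ over all $T$ samples. Set
$$h=\frac1{\kappa\sqrt T},\quad J=\Big\lceil\log_2\frac{4\kappa}h\Big\rceil,\quad \Lambda=\ln\frac{2^{J+3}NT}h,\quad \nu=\sqrt{\frac{2\Lambda}T},$$
$$b=\frac{4J(J+2)}{\epsilon T},\quad \eta=2\sqrt N\,b\Lambda,\quad \mathcal D=\{\pm2^j\eta/N:0\le j\le J\}.$$
Then $\Lambda\le c\ln(2\kappa NT)$, $b\Lambda\le c\Lambda^3s$ and $\kappa h\le\nu$. Let $G_i$ be a grid in $\mathcal X_i$ that contains the endpoints, has mesh at most $h$, and has at most $4/h$ points.

To *publish* a number is to relay it to all players. This takes at most $(N-1)\bar z$ rounds. All noises below are independent.

**Algorithm 2**

*Initialization.* Start with the interval $\mathcal Z$. Repeat the following at most $J$ times, with $z$ the current midpoint and $e_i(x)=(\hat r_i(x,z)-2\nu)_+$.

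*Bracketing.* Player $i$ draws $\zeta\sim\mathrm{Lap}(2b)$ and scans $G_i$ from the left. It publishes the first point $x_i^-$ at which
$$e_i(x)+\zeta_x\le6b\Lambda+\zeta,\qquad \zeta_x\sim\mathrm{Lap}(4b),$$
or the last point if there is none. A new scan from the right gives $x_i^+$. Let $G_i'$ consist of the grid points between these two points, inclusive.

*Message passing.* For each $d\in\mathcal D$, player $i$ publishes
$$U_i(d)=\max_{x\in G_i'}\{dx-e_i(x)\}$$
with added $\mathrm{Lap}(b)$ noise. Let $\hat U(d)$ be the sum of the published values.

*Bisection.* Call $d$ *violated* if $dz>\hat U(d)+\eta+2Nh|d|$. Stop if no $d$ is violated or if this is step $J$. Otherwise keep the left half of the interval if some positive $d$ is violated, and the right half if not.

*Strategy.* At the final $z$, player $i$ selects $x_i\in\arg\min_{x\in G_i}\hat r_i(x,z)$ and does not transmit it.

### 4.1. Privacy analysis of Algorithm 2

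We use three facts from Dwork and Roth (2014). Consider real statistics that change by at most $\Delta$ between adjacent datasets.

- Releasing one statistic with $\mathrm{Lap}(\Delta/\epsilon')$ noise is $\epsilon'$-differentially private (their Theorem 3.6).
- Releasing the first index at which a sequence of statistics crosses a threshold is $\epsilon'$-differentially private, if the threshold receives $\mathrm{Lap}(2\Delta/\epsilon')$ noise and each statistic receives $\mathrm{Lap}(4\Delta/\epsilon')$ noise (their Theorem 3.23).
- Budgets add under adaptive composition.

**Theorem 4.1.** *If $|g_i|\le1$, then Algorithm 2 is $\epsilon$-differentially private.*

**Proof.** Given the earlier messages, $e_i(x)$ and $U_i(d)$ depend only on player $i$'s data. One sample changes each of them by at most $2/T$. Every scan and every release of a noisy $U_i(d)$ therefore has budget
$$\epsilon'=\frac2{bT}=\frac{\epsilon}{2J(J+2)}.$$
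A player performs at most $J(2+|\mathcal D|)=2J(J+2)$ of these operations. □

### 4.2. Convergence analysis of Algorithm 2

Assumptions 2.1–2.4 and 4.1 are in force throughout this subsection. Write $r(y,z)=(r_i(y_i,z))_{i=1}^N$.

**Lemma 4.1.** *Let $z\in\mathcal Z$.*

*(a) The function $r_i(\cdot,z)$ has a unique zero $\beta_i(z)$. If $x'$ lies between $\beta_i(z)$ and $x$, then $r_i(x,z)\ge r_i(x',z)+|x-x'|$. In particular, $r_i(\cdot,z)$ is quasiconvex.*

*(b) The function $H(z)=z-\sum_i\beta_i(z)$ is $2\kappa$-Lipschitz, and $H(\min\mathcal Z)\le0\le H(\max\mathcal Z)$.*

*(c) For every $y\in\mathcal X$, $\ \|y-X^*\|\le\|r(y,z)\|+\kappa N^{-1/2}|\bar y-z|$.*

**Proof.** The zero exists and is unique because $F_i(\cdot,z)$ is continuous and strictly increasing. If $x>\beta_i(z)$, then $F_i(\cdot,z)\ge0$ on $[\beta_i(z),x]$. Hence $r_i(x,z)=F_i(x,z)$ and $r_i(x',z)\le F_i(x',z)$. Assumption 4.1 gives (a), and the case $x<\beta_i(z)$ is symmetric.

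By (a), $|\beta_i(z')-\beta_i(z)|\le r_i(\beta_i(z'),z)\le L_i|z-z'|$. Since $\sum_iL_i\le\kappa$ and $\sum_i\beta_i(z)\in\mathcal Z$, (b) follows.

Finally, strong monotonicity and the definition of the normal cone give
$$\|y-X^*\|^2\le\langle\phi(y),y-X^*\rangle\le\|r(y,\bar y)\|\,\|y-X^*\|.$$
Now use $r_i(y_i,\bar y)\le r_i(y_i,z)+L_i|\bar y-z|$ and (1). □

Let $\mathcal E$ be the event on which the following three conditions hold.

1. $|\hat r_i-r_i|\le\nu$ for all players, all grid points, and all of the fewer than $2^J$ possible midpoints.
2. Every noise used in a scan has absolute value at most $\Lambda$ times its scale.
3. $|\hat U(d)-\sum_iU_i(d)|\le\eta$ at every step and for every $d\in\mathcal D$.

By Hoeffding's inequality, condition 1 fails with probability at most $2e^{-\Lambda}N(4/h)2^J=1/T$. Condition 2 fails with probability at most $2JN(5/h)e^{-\Lambda}\le1/T$. A sum $Z$ of $N$ independent $\mathrm{Lap}(b)$ variables satisfies
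$$\mathbb E\exp\big(Z/(2b\sqrt N)\big)=(1-1/(4N))^{-N}\le4/3.$$
So condition 3 fails with probability at most $2J(J+1)\cdot\frac83e^{-\Lambda}\le1/T$. Thus $\mathbb P(\mathcal E)\ge1-3/T$.

The next lemma shows that the noise in the sum can be absorbed by a profile whose excess residuals have both a small maximum and a small sum. Its rounding step is a scalar Shapley–Folkman argument; compare Aubin and Ekeland (1976).

**Lemma 4.2.** *On $\mathcal E$, let $z$ be the final midpoint. There is $y\in\mathcal X$ with $|\bar y-z|\le3Nh$ such that the numbers $t_i=(r_i(y_i,z)-3\nu)_+$ satisfy*
$$\max_it_i\le\min\{1,12b\Lambda\},\qquad \sum_it_i\le10\eta.$$

**Proof.** At any step, let $y_i^\circ$ be a grid point nearest to $\beta_i(z)$. If $\beta_i(z)$ is an endpoint, then $y_i^\circ=\beta_i(z)$. Otherwise $F_i(\beta_i(z),z)=0$. In both cases $r_i(y_i^\circ,z)\le\kappa h\le\nu$, so $e_i(y_i^\circ)=0$.

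Each scan therefore stops no later than $y_i^\circ$, at a point where $e_i\le12b\Lambda$. By quasiconvexity,
$$y_i^\circ\in G_i',\qquad r_i(\cdot,z)\le3\nu+12b\Lambda\ \text{ on }[x_i^-,x_i^+].\tag{12}$$

Write $\bar y^\circ=\sum_iy_i^\circ$. Then $\hat U(d)+\eta\ge\sum_iU_i(d)\ge d\bar y^\circ$. A violated $d$ thus implies $\operatorname{sign}(d)H(z)>Nh$, so bisection retains a zero of $H$. At step $J$, Lemma 4.1(b) gives $|H(z)|\le2\kappa\cdot2N2^{-J}\le Nh$. Consequently, no $d$ is violated at the final midpoint.

If $|z-\bar y^\circ|\le3Nh$, take $y=y^\circ$. Otherwise, by symmetry, assume that
$$u=z-\bar y^\circ-2Nh\in(Nh,2N].$$
For real $d\ge0$, put $B(d)=\sum_iU_i(d)-d\bar y^\circ$. This function is convex and nonnegative, and $B(0)=0$. Since no $d$ is violated, $B(d)\ge du-2\eta$ for all positive $d\in\mathcal D$. We claim that
$$B(d)\ge d(u-Nh)-4\eta\qquad\text{for all }d\ge0.\tag{13}$$
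For $d<\eta/N$, the right side is negative. Otherwise, let $d'$ be the largest element of $\mathcal D$ not exceeding $d$. Convexity gives $B(d)\ge du-2\eta d/d'$. Either $d<2d'$, or $d'=2^J\eta/N$ and then $2\eta/d'\le Nh$. This proves (13).

Consider the following linear program over probability vectors $\pi_i$ on $G_i'$:
$$\text{minimize }\sum_i\sum_x\pi_i(x)e_i(x)\quad\text{subject to}\quad\sum_i\sum_x\pi_i(x)x\ge z-3Nh.$$
Its dual value is $\sup_{d\ge0}\{d(u-Nh)-B(d)\}\le4\eta$. The program is therefore feasible, with value at most $4\eta$. Apart from nonnegativity it has $N+1$ constraints, so a basic optimal solution has at most $N+1$ positive entries. Hence at most one $\pi_i$ is not a point mass.

Let $y_i'$ be the largest point in the support of $\pi_i$. Then $\sum_iy_i'\ge z-3Nh$. On the grid, $(r_i-3\nu)_+\le e_i$. Using (12) for the exceptional player,
$$\sum_i(r_i(y_i',z)-3\nu)_+\le4\eta+12b\Lambda\le10\eta.$$
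Choose $y$ on the segment from $y^\circ$ to $y'$ with $\bar y=z-3Nh$. Quasiconvexity gives $t_i\le(r_i(y'_i,z)-3\nu)_+$. The bound on the maximum follows from (12) and $r_i\le1$. □

**Theorem 4.2.** *Under Assumptions 2.1–2.4 and 4.1, the output $X$ of Algorithm 2 satisfies*
$$\mathbb E\|X-X^*\|^2\le c\Big(\frac{\Lambda N}T+\Lambda^6\,\Phi(\kappa^2)\Big).$$

**Proof.** On $\mathcal E$, $\hat r_i(x_i,z)\le\hat r_i(y_i^\circ,z)\le2\nu$. Hence $|x_i-\beta_i(z)|\le r_i(x_i,z)\le3\nu$. By Lemma 4.1(a) and (c), every $y\in\mathcal X$ satisfies
$$\|X-X^*\|\le3\nu\sqrt N+2\|r(y,z)\|+\kappa N^{-1/2}|\bar y-z|.\tag{14}$$
For the profile of Lemma 4.2, this gives
$$\|X-X^*\|\le12\nu\sqrt N+2\|t\|,\qquad \|t\|^2\le10\eta\min\{1,12b\Lambda\}\le c\Lambda^6\sqrt N\min\{s,s^2\}.$$

Next, move each $y_i$ toward $\beta_i(z)$ by $\min\{t_i,|y_i-\beta_i(z)|\}$. By Lemma 4.1(a), every residual is then at most $3\nu$, and the sum changes by at most $10\eta$. For this profile, (14) gives
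$$\|X-X^*\|\le12\nu\sqrt N+20\kappa b\Lambda\le12\nu\sqrt N+c\kappa\Lambda^3s.$$

Finally, $\|X-X^*\|^2\le4N$ always, so the complement of $\mathcal E$ contributes at most $12N/T$. Taking the best of the three bounds proves the theorem. □

## 5. Hard examples and lower bounds

A *protocol* is a finite sequence of messages, each drawn from a law determined by the earlier messages and the sender's data. Each player's output is drawn from a law determined by the transcript and its own data. Private random memory is covered by conditioning, and shared random choices count as messages. The protocol may know the sets $\mathcal X_i$ and the functions $g_i$, but not the sample distributions. Its computation and communication are otherwise unrestricted.

**Theorem 5.1.** *Let $N\ge3$, $n\ge1$, $T\ge1$, $\kappa\ge2$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/(4\sqrt N)$. Consider an $(\epsilon,\delta)$-differentially private protocol with $T$ samples per player. Let $\mathsf{Err}$ be the supremum of its mean square error over games satisfying Assumptions 2.2–2.4 with $m=C=1$ and $L=\kappa$.*

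*(a) $\mathsf{Err}\ge c\,(N/T+\Phi(\kappa))$.*

*(b) If $\epsilon T\ge1$ and $\kappa\le N^{1/8}$, then $\mathsf{Err}\ge c\,\kappa^2s^2$.*

*(c) If the output strategies also satisfy (2), then $\mathsf{Err}\ge c\,N\min\{1,s^2\}$.*

*For $n=1$, these bounds hold even within the games satisfying Assumption 4.1.*

We construct scalar games, which embed in $\mathbb R^n$ along one coordinate. They have
$$g_i(x,z,\xi)=\psi(x)+P(z)-\xi,$$
and arise from the losses $\int_0^{x_i}\psi+\int_0^{\bar x}P-\xi x_i$.

Call the first $N_1=\lceil N/2\rceil$ players *sources*, and set
$$a=\min\{1,s/16\},\quad \vartheta=a/3,\quad p=\min\Big\{\frac12,\frac s{16a\sqrt{N_1}}\Big\},\quad \mu=pN_1\ge1.$$
The samples of an *active* source equal $1/3$ with probability $a$, and $0$ otherwise. Their mean is $\vartheta$. All samples of all other players are $0$.

The following lemma says that about $\mu$ active sources cannot be detected. It adapts the $\sqrt N$ barrier for locally private sums (Beimel et al., 2008). The product structure of transcripts is standard in such arguments; see Duchi and Rogers (2019).

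**Lemma 5.1.** *Consider a family of admissible games indexed by the set of active sources, and fix $N_2$ players that are not sources. Suppose that their equilibrium strategies are $0$ when no source is active, and have absolute value at least $\Delta$ whenever at least $\mu/2$ sources are active. Then $\mathsf{Err}\ge N_2\Delta^2/32$.*

**Proof.** Let $\mathbb P_0$ be the transcript law with no active source. Let $\mathbb P_1$ be the law when each source is independently active with probability $p$, and $\mathbb Q_i$ the law when only source $i$ is active.

An active source has $K\sim\mathrm{Bin}(T,a)$ nonzero samples. Applying (2) $K$ times and averaging gives
$$\mathbb E[e^{-\epsilon K}]\,\mathbb P_0(A)-\delta\,\mathbb EK\le\mathbb Q_i(A)\le\mathbb E[e^{\epsilon K}]\,\mathbb P_0(A)+\delta\,\mathbb E[Ke^{\epsilon(K-1)}].$$
Put $\chi=a\epsilon T\le1/16$. Then $\mathbb Ee^{-\epsilon K}\ge1-\chi$, $\mathbb Ee^{\epsilon K}\le e^{2\chi}\le1+4\chi$, and $\mathbb E[Ke^{\epsilon(K-1)}]\le2aT$. Hence
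$$|\mathbb Q_i(A)-\mathbb P_0(A)|\le4\chi\,\mathbb P_0(A)+2aT\delta.\tag{15}$$
Let $R_i$ be the density of the absolutely continuous part of $\mathbb Q_i$ with respect to $\mathbb P_0$, and let $\sigma_i$ be the mass of the singular part. Let $\tilde R_i$ be $R_i$ clipped to $[1-4\chi,1+4\chi]$. Applying (15) to the two tails, with the singular set included in the upper one, gives
$$\mathbb E_0|R_i-\tilde R_i|+\sigma_i\le4aT\delta.$$

There are finitely many datasets, so the message laws have densities with respect to common reference kernels. Grouping these densities by sender writes the transcript density as a product with one factor per player, each depending only on that player's data and the transcript. Averaging over independent datasets preserves this form. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=-\sum_{i\le N_1}\mathbb E_0\ln\big(1+p(R_i-1)\big).$$
On $[-1/2,\infty)$, the function $u-\ln(1+u)$ is $1$-Lipschitz and at most $u^2$. Also, $\mathbb E_0(R_i-1)=-\sigma_i$ and $p\chi\le1/(16\sqrt{N_1})$. It follows that
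$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le N_1\big(16p^2\chi^2+4paT\delta\big)\le\frac1{16}+\frac{\sqrt{N_1}\,\delta}{4\epsilon}\le\frac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

The $N_2$ chosen players have the same data in both experiments, so this bound also applies to their outputs. Let $A$ be the event that their output vector has norm at least $\sqrt{N_2}\Delta/2$. If $\mathbb P_0(A)\ge1/8$, the claim holds for the game with no active source.

Otherwise $\mathbb P_1(A)\le3/8$. A binomial variable with mean $\mu$ has a median at least $\lfloor\mu\rfloor\ge\mu/2$. So, with probability at least $1/8$, the event $A$ fails while at least $\mu/2$ sources are active. The squared error is then at least $N_2\Delta^2/4$. □

**Proof of Theorem 5.1.**

*A Cournot example, for the privacy term in (a).* Let $\omega=\min\{\kappa/(2N),1/\mu\}$ and $\psi(x)=x$. Let $P(z)$ be $\omega z$ clipped to $[-1/3,1/3]$. The sources have strategy set $[0,1/3]$. Since $1/\omega\le N$, we can choose
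$$N_2=\lceil1/(3\omega)\rceil\le\lfloor N/2\rfloor$$
other players and give them $[-1/3,1/3]$. Any remaining players have $\{0\}$. The assumptions hold because $|g_i|\le1$, $P$ is nondecreasing, and $1+N\omega\le\kappa$.

With $k$ active sources, put
$$\pi=\frac{\omega k\vartheta}{1+\omega(k+N_2)}.$$
At equilibrium $P(\bar x)=\pi$: active sources play $\vartheta-\pi$, inactive sources play $0$, and the chosen players play $-\pi$. The value $\pi$ increases with $k$. Since $\omega\mu\le1$ and $\omega N_2\le4/3$, Lemma 5.1 applies with $\Delta=\omega\mu\vartheta/6$. Thus
$$\mathsf{Err}\ge c\,\omega\mu^2a^2=c\min\Big\{\frac{\kappa(\mu a)^2}{2N},\ \mu a^2\Big\}.$$
Since $a\asymp\min\{1,s\}$ and $\mu a\asymp\min\{N,\sqrt Ns\}$, this is at least $c\,\Phi(\kappa)$.

*An example with positive feedback, for (b).* For $\kappa<4$, the preceding bound suffices. Let $\kappa\ge4$, give every player $[0,1/3]$, and set
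$$w=\frac{\vartheta}{2(\kappa-2)},\qquad W=\frac{Nw}{(\kappa-1)^2},\qquad \omega=\frac{(\kappa-1)^2}{\kappa N},$$
$$\psi(x)=2x+(\kappa-2)\min\{x,w\},\qquad P(z)=-\omega\tilde z,$$
where $\tilde z$ is $z$ clipped to $[0,W]$. Then $|g_i|\le1$, $N\omega\le\kappa$, and Assumption 4.1 holds.

The map $\phi$ is continuous and piecewise affine. Its Jacobian is $\operatorname{diag}(D_i)$ where $\bar x>W$, and $\operatorname{diag}(D_i)-\omega\mathbf 1\mathbf 1^{\mathsf T}$ where $\bar x<W$. Here $D_i=\kappa$ if $x_i<w$, and $D_i=2$ if $x_i>w$. When $\bar x<W$, at most $W/w$ coordinates exceed $w$, so
$$\sum_i\frac1{D_i-1}\le\frac N{\kappa-1}+\frac Ww=\frac1\omega .$$
The Cauchy–Schwarz inequality then gives $\omega(\sum_iv_i)^2\le\sum_i(D_i-1)v_i^2$ for all $v$. Hence all these Jacobians lie between $I$ and $\kappa I$, which verifies Assumptions 2.2 and 2.3.

With no active source, the equilibrium is $0$. With $k$ active sources and equilibrium aggregate $z$, each active source plays $\vartheta/4+\omega\tilde z/2\ge w$. Every other player plays $\omega\tilde z/\kappa\le w$. If $z<W$, summing gives
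$$z\ge(1-1/\kappa)^2z+k\vartheta/4 .$$
In all cases, therefore, $\tilde z\ge\min\{W,\kappa k\vartheta/8\}$.

Under the hypotheses of (b), $\vartheta=s/48$, $\mu\ge\sqrt N/2$, and $W\ge N\vartheta/(2\kappa^3)\ge\kappa\sqrt N\vartheta/2$. Also $\omega/\kappa\ge1/(2N)$. Lemma 5.1 applies with $N_2=\lfloor N/2\rfloor$ and $\Delta=\kappa\vartheta/(64\sqrt N)$, which proves (b).

*Uncoupled examples, for the remaining claims.* Take $\mathcal X_i=[0,1]$ and $g_i=x-\xi$ with Bernoulli samples, so that $x_i^*=\mathbb E\xi_i$. Draw each mean independently and uniformly from two values at distance $\Delta$. Suppose that switching player $i$'s mean changes the law of its output by at most $1/2$ in total variation. Rounding that output to the nearer value then errs with probability at least $1/4$. Summing over the players gives $\mathsf{Err}\ge N\Delta^2/16$.

For the means $1/2$ and $1/2+1/(4\sqrt T)$, the two data laws have divergence at most $1/4$. Pinsker's inequality gives the required distance, and hence the term $N/T$ in (a).

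For (c), use the means $0$ and $\Delta=\min\{1,s/4\}$. Changing one sample moves the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. On average $\Delta T$ samples change, so the distance is at most $2\epsilon\Delta T\le1/2$. □

**Corollary 5.1.** *Let the parameters be as in Theorem 5.1, and let the network satisfy Assumption 2.1.*

*(a) The minimax error is $\Theta\big(\min\{N,\ N/T+(\epsilon T)^{-2}\}\big)$, with constants depending only on $n$ and $\kappa$.*

*(b) Suppose that $\epsilon T\ge1$, and that $\kappa\le N^{1/8}$ or $\kappa\ge\sqrt N$. Over scalar games satisfying Assumption 4.1, the minimax error is*
$$\frac NT+\frac{\min\{\kappa^2,\sqrt N\}}{(\epsilon T)^2}$$
*within a factor $O(\ln^6(2\kappa NT))$.*

**Proof.** For (a), combine Theorems 3.1 and 3.2, with $\epsilon_k=\epsilon$, and the trivial bound $4N$. Theorem 5.1(a) matches this because $\Phi(\kappa)\ge\min\{N,s^2\}$. Part (b) follows from Theorems 4.1, 4.2 and 5.1(a)–(b). □

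**Remark 5.1.** The strategies in Algorithm 2 of WZH are functions of noisy gradients computed on disjoint batches, so Theorem 5.1(c) applies to them. No choice of step sizes or batch sizes can remove the factor $N$ from that algorithm's privacy cost. For example, fix $n$ and $\kappa\ge2$, and take $T=N$, $\epsilon=1/N$ and $\delta$ as in Theorem 5.1. Every method with private strategies then has worst-case total error $\Omega(N)$, whereas Algorithm 1 has total error $O(1)$.

## 6. Conclusion

For strongly monotone stochastic aggregative games with bounded i.i.d. sampled gradients, fixed dimension and fixed condition number, the optimal total cost of protecting all messages is at most of order $(\epsilon T)^{-2}$, however many players there are. For scalar games satisfying Assumption 4.1, poor conditioning can raise this cost by a factor $\sqrt N$, and by no more, up to logarithms.

Several questions remain open. The powers of $n$ and $\kappa$ in Theorem 3.2 are not claimed to be optimal. The scalar bounds leave a gap for $N^{1/8}<\kappa<\sqrt N$, and we do not know whether the $\sqrt N$ upper bound extends to $n\ge2$. It would also be useful to attain Theorem 3.2 with local computation polynomial in $n$.

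## References

Argue, C. J., Gupta, A., Guruganesh, G., & Tang, Z. (2020). Chasing convex bodies with linear competitive ratio. *SODA*.

Aubin, J.-P., & Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3), 225–245.

Bassily, R., Guzmán, C., & Menart, M. (2024). Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry. arXiv:2411.05198.

Beimel, A., Nissim, K., & Omri, E. (2008). Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*.

Blocki, J., Blum, A., Datta, A., & Sheffet, O. (2013). Differentially private data analysis of social networks via restricted sensitivity. *ITCS*.

Boob, D., & Guzmán, C. (2021). Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems. arXiv:2104.02988.

Borodin, A., Linial, N., & Saks, M. (1992). An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39(4), 745–763.

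Chen, Z., & Wang, Y. (2025). Local differential privacy for distributed stochastic aggregative optimization with guaranteed optimality. arXiv:2506.15106.

Cummings, R., Kearns, M., Roth, A., & Wu, Z. S. (2015). Privacy and truthful equilibrium selection for aggregative games. *WINE*. arXiv:1407.7740.

Duchi, J., & Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.

Dwork, C., & Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 211–407.

Hsu, J., Huang, Z., Roth, A., & Wu, Z. S. (2016). Jointly private convex programming. *SODA*. arXiv:1411.0998.

Kearns, M., Pai, M., Roth, A., & Ullman, J. (2014). Mechanism design in large games: Incentives and privacy. *ITCS*. arXiv:1207.4084.

Koshal, J., Nedić, A., & Shanbhag, U. V. (2016). Distributed algorithms for aggregative games on graphs. *Operations Research*, 64(3), 680–704.

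Lei, J., & Shanbhag, U. V. (2020). Distributed variable sample-size gradient-response and best-response schemes for stochastic Nash equilibrium problems over graphs. arXiv:1811.11246.

Liu, M., Farina, G., & Ozdaglar, A. (2025). Differentially private equilibrium finding in polymatrix games. arXiv:2503.09538.

Meng, Q., & Ma, Q. (2026). Dual privacy guarantees for distributed Nash equilibrium seeking in aggregative games. arXiv:2605.26931.

Sellke, M. (2020). Chasing convex bodies optimally. *SODA*.

Wang, J., & Zhang, J.-F. (2023). Differentially private distributed stochastic optimization with time-varying sample sizes. arXiv:2310.11892.

Wang, J., Zhang, J.-F., & He, X. (2022). Differentially private distributed algorithms for stochastic aggregative games. *Automatica*, 142, 110440.

Wang, T., Yi, P., & Chen, J. (2022). An optimal distributed algorithm with operator extrapolation for stochastic aggregative games. arXiv:2205.07003.

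Wang, Y., & Nedić, A. (2024). Differentially private distributed algorithms for aggregative games with guaranteed convergence. *IEEE Transactions on Automatic Control*. arXiv:2209.01486.

Ye, M., Hu, G., Xie, L., & Xu, S. (2022). Differentially private distributed Nash equilibrium seeking for aggregative games. *IEEE Transactions on Automatic Control*, 67(5), 2451–2458.

Zhang, L., Thekumparampil, K. K., Oh, S., & He, N. (2022). Bring your own algorithm for optimal differentially private stochastic minimax optimization. arXiv:2206.00363.
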